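# Limits of differentiability for a phase field inverse problem governed by a quasilinear Maxwell system

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothness of the reduced cost functional is studied for the phase field regularisation, due to Lam and Yousept, of an inverse problem in quasilinear magnetostatics with interior measurements. We consider materials whose magnetisation is bounded with a Lipschitz derivative, and whose differential reluctivity is smallest at zero field. Suppose that the logarithmic slope $d\log|\boldsymbol H|/d\log|\boldsymbol B|$ exceeds $9$ somewhere, or that the initial relative permeability exceeds $7+4\sqrt3$. Then, for generic square integrable currents and measurements, the derivative of the cost functional is not Lipschitz continuous on any open set of phase fields, and second derivatives fail to exist at some smooth phase fields in smooth directions. Under the condition on the permeability, we also construct regular data and an $H^1$ phase field at which a second directional derivative and a second shape derivative fail to exist. If the differential reluctivity varies by at most a factor $K$, the best Hölder exponent of the derivative, over all such materials and data, lies between $c_\Omega/\sqrt K$ and $\min\{1,2/(\sqrt K-1)\}$. In a box the upper bound is exact, conditionally on the Iwaniec–Martin bound for the three-dimensional Beurling–Ahlfors transform.

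**Key words.** Inverse problem, quasilinear magnetostatic Maxwell equations, phase field regularisation, differentiability, Meyers exponent, Baire category.

**AMS subject classification.** 35R30, 35Q60, 35J62, 49J50

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with a connected Lipschitz boundary. It is shared between a nonmagnetic material of reluctivity $\nu_0$ and a ferromagnetic material whose reluctivity $\nu_1(|\boldsymbol B|)$ depends on the induction $\boldsymbol B$. If $u:\Omega\to[0,1]$ is the local fraction of the latter, the magnetic field is

$$\boldsymbol F(u,\boldsymbol B)=\nu_0\boldsymbol B-u\boldsymbol M(\boldsymbol B),\qquad \boldsymbol M(\boldsymbol B):=(\nu_0-\nu_1(|\boldsymbol B|))\boldsymbol B.$$

We call $\boldsymbol M$ the magnetisation. A current density $\boldsymbol J$ generates the induction $\boldsymbol B=\operatorname{curl}\boldsymbol y$, where $\boldsymbol y=\boldsymbol S(u)$ solves

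$$\operatorname{curl}\boldsymbol F(u,\operatorname{curl}\boldsymbol y)=\boldsymbol J,\quad \operatorname{div}\boldsymbol y=0\ \text{ in }\Omega,\qquad \boldsymbol y\times\boldsymbol n=\boldsymbol 0\ \text{ on }\partial\Omega. \tag{1.1}$$

To recover $u$ from a measurement $\boldsymbol y_m$ on a nonempty open set $D\subset\Omega$, Lam and Yousept [13] minimise, for fixed $\alpha,\varepsilon>0$,

$$J_\varepsilon(u)=J_f(u)+\frac{4\alpha}{\pi}\int_\Omega\varepsilon|\nabla u|^2+\frac{u(1-u)}{\varepsilon}\,dx,\qquad J_f(u)=\frac12\|\boldsymbol S(u)-\boldsymbol y_m\|^2_{\boldsymbol L^2(D)},$$

over $\mathcal K=\{u\in H^1(\Omega):0\le u\le1\}$. Their two optimality systems rest on the weak directional differentiability of $\boldsymbol S$ for $\boldsymbol J\in\boldsymbol L^2(\Omega)$ [13, Lem. 6.3], and on its differentiability along domain variations for more regular data [13, Lem. 6.9].

Our aim is to determine how much more smoothness there is. A Lipschitz derivative is assumed in the classical convergence rate theorem for Tikhonov regularisation [5, Thm. 10.4] and in the usual complexity bounds for gradient methods, while Newton's method needs a second derivative. We show that neither is available for strongly ferromagnetic materials, however smooth the material law.

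Throughout, $\boldsymbol M$ is bounded with a Lipschitz derivative, and the differential reluctivity $d(s)=(s\nu_1(s))'$ lies in an interval $[\underline\nu,\overline\nu]$ with $\underline\nu=\nu_1(0)$ (Assumption 3.1). The relevant numbers are

$$K=\frac{\overline\nu}{\underline\nu},\qquad \mu=\frac{\nu_0}{\nu_1(0)},\qquad \kappa=\sup_{s>0}\frac{d(s)}{\nu_1(s)}.$$

Here $\mu$ is the initial relative permeability, and $\kappa$ is the largest logarithmic slope of the curve $s\mapsto s\nu_1(s)$. We set

$$\lambda_\mu=\frac4\pi\arctan\mu^{-1/2},\qquad \lambda=\min\{\lambda_\mu,\kappa^{-1/2}\},\qquad \Theta(\ell)=\frac{2\ell}{1-\ell}. \tag{1.2}$$

Thus $\Theta(\lambda)<1$ exactly when $\kappa>9$ or $\mu>7+4\sqrt3\approx13.9$.

There are three results. Firstly, let $\Theta(\lambda)<\theta\le1$, and fix a locally Lipschitz phase field that equals $1$ on some ball. For generic $\boldsymbol J$ and $\boldsymbol y_m$ in $\boldsymbol L^2$, the first-order Taylor remainder of $J_\varepsilon$ is not $O(t^{1+\theta})$ in some smooth direction (Theorem 5.3). Hence no choice of a stronger norm for $u$ restores a Lipschitz derivative. Moreover, for generic data $J_\varepsilon'$ is nowhere locally $\theta$-Hölder continuous on $\mathcal K$ (Corollary 5.4).

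Secondly, for $\Theta(\lambda_\mu)<\theta\le 1$ the same failure occurs with regular data at a suitable $u\in\mathcal K$, also along a smooth domain variation (Theorem 5.5).

Thirdly, $J_\varepsilon'$ is always Hölder continuous on bounded sets, with exponent $c_\Omega/\sqrt K$ (Theorem 4.1). The best exponent over all admissible materials is therefore of order $K^{-1/2}$. We identify its exact value, $\min\{1,2/(\sqrt K-1)\}$, only in a box and conditionally on hypothesis (IM) below (Theorem 6.1). None of the negative results uses (IM).

For quasilinear equations with a gradient nonlinearity, first-order sensitivity results go back to [3], and to [20] for (1.1). Topological derivatives for (1.1) are derived in [7]. Higher integrability was used to obtain Fréchet differentiability in [19], and Theorem 4.1 is a quantitative result in that spirit, based on the Beltrami-type reduction of [10]. The singular solutions behind our examples are those of Meyers [15] and of the checkerboard [11, 16]. In the plane, Meyers' example has the worst possible integrability [2, 14]. In physics, divergent moments of the linear field have been linked to anomalies in the perturbative nonlinear response, see [12]. We are not aware of an earlier rigorous obstruction to second-order differentiability for (1.1).

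Two ideas are new here. A vortex of constant modulus has Meyers' anisotropic coefficient as its *tangent* reluctivity, and in three dimensions it can be created by a current of arbitrarily small $\boldsymbol L^2$-norm. The linearised induction is then strongly concentrated, whereas saturation keeps the true induction bounded locally in every $\boldsymbol L^q$, $q<\infty$. Comparing the energies of two nearby configurations turns this discrepancy into a lower bound for the Taylor remainder.

Sections 2 and 3 collect the linear tools and the facts needed about (1.1). Section 4 contains the positive result, Section 5 the counterexamples, and Section 6 the discussion of the optimal exponent.

## 2 Preliminaries

### 2.1 Function spaces and linear estimates

We write $\|\cdot\|_p$ for the $L^p(\Omega)$-norm and $(\cdot,\cdot)$ for the $L^2(\Omega)$-product. Let $\boldsymbol Z$ be the space of divergence-free fields in $\boldsymbol H_0(\operatorname{curl})$, on which $\|\operatorname{curl}\cdot\|_2$ is an equivalent norm [13, (2.7)]. The space $\operatorname{curl}\boldsymbol Z=\operatorname{curl}\boldsymbol H_0(\operatorname{curl})$ is closed in $\boldsymbol L^2(\Omega)$, and its orthogonal complement consists of the curl-free fields. Let $P$ be the orthogonal projection onto it, let $\Sigma=2P-I$, and let $N_p$ be the norm of $\Sigma$ on $\boldsymbol L^p(\Omega)$. We use two known results for Lipschitz domains:

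- Fields with curl and divergence in $L^2$ and zero normal trace embed continuously into $\boldsymbol H^{1/2}(\Omega)\subset\boldsymbol L^3(\Omega)$ [4].
- The Helmholtz projection onto divergence-free fields with zero normal trace is bounded on $\boldsymbol L^3(\Omega)$ [6].

The following is the case of $1$-forms in $\mathbb R^3$ of the Iwaniec–Martin conjecture [9].

**(IM)** For $p\ge2$, the Fourier multiplier $I-2\xi\otimes\xi/|\xi|^2$ has norm at most $p-1$ on $L^p(\mathbb R^3;\mathbb R^3)$.

The planar conjecture was proved in [1], whose authors state that the proof extends to forms in higher dimensions. We treat (IM) as a hypothesis and indicate where it is used.

**Lemma 2.1.** *There is $c_\Omega\in(0,1]$ such that $N_p\le\exp((p-2)/c_\Omega)$ for $2\le p\le3$. If $\Omega$ is a rectangular box and (IM) holds, then $N_p\le p-1$.*

*Proof.* The Helmholtz projection differs from $P$ by the projection onto the fields with zero curl, divergence and normal trace. By [4] these form a finite-dimensional subspace of $\boldsymbol L^3$. Hence $\Sigma$ is bounded on $\boldsymbol L^3$. It is an isometry on $\boldsymbol L^2$, and interpolation gives the first assertion.

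In a box, $P$ is the Helmholtz projection. Extend a field periodically by reflection, with the $i$th component odd in $x_i$ and even in the other variables. The extension has mean zero, and $\Sigma$ acts on it as the multiplier in (IM). Transference to the torus does not increase the multiplier norm [17, Ch. VII, §3]. □

**Lemma 2.2.** *Let $\tau=(\sqrt K-1)/(\sqrt K+1)$, let $p>2$ satisfy $\tau N_p<1$, and let $q\in\{p,p'\}$. Let $\mathcal A$ be a measurable symmetric matrix field with spectrum in $[\underline\nu,\overline\nu]$. If $\boldsymbol f\in\boldsymbol L^2\cap\boldsymbol L^q$ and $\boldsymbol b\in\operatorname{curl}\boldsymbol Z$ satisfy $P(\mathcal A\boldsymbol b-\boldsymbol f)=\boldsymbol0$, then $\|\boldsymbol b\|_q\le C\|\boldsymbol f\|_q$, with $C$ independent of $\mathcal A$.*

*Proof.* Normalise $\underline\nu\,\overline\nu=1$. Put $\boldsymbol e=\mathcal A\boldsymbol b-\boldsymbol f$, $\boldsymbol w=\boldsymbol b+\boldsymbol e$ and $\mathcal M=(I-\mathcal A)(I+\mathcal A)^{-1}$, so that $|\mathcal M|\le\tau$. Then

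$$\boldsymbol w=\Sigma(\boldsymbol b-\boldsymbol e)=\Sigma(\mathcal M\boldsymbol w+\mathcal M\boldsymbol f+\boldsymbol f).$$

Since $N_2=1$ and $N_{p'}=N_p$, the Neumann series for $\boldsymbol w$ converges in both $\boldsymbol L^2$ and $\boldsymbol L^q$. Finally, $\boldsymbol b=(I+\mathcal A)^{-1}(\boldsymbol w+\boldsymbol f)$. □

### 2.2 Scalar elliptic equations

If $\operatorname{div}\boldsymbol b=0$ and $\operatorname{curl}(\mathcal A\boldsymbol b)=\boldsymbol0$ in a ball, then $\mathcal A\boldsymbol b=\nabla\psi$ there, with $\operatorname{div}(\mathcal A^{-1}\nabla\psi)=0$. For this equation we use the weak maximum principle and Moser's Harnack inequality, whose constant depends on $\mathcal A$ only through $K$ [8, Ch. 8]. If $\mathcal A$ is locally Lipschitz, a solution that is constant on an open set is constant on the ball (unique continuation, see [18]).

## 3 Analysis of the forward model

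The following is assumed in the rest of the paper.

**Assumption 3.1.** *Let $0<\underline\nu<\nu_0\le\overline\nu$, $\nu_1\in C^1([0,\infty))$ and $d(s)=(s\nu_1(s))'$.*

(H1) *$\underline\nu\le\nu_1\le\nu_0$, $\ \underline\nu\le d\le\overline\nu$ and $\nu_1(0)=\underline\nu$.*

(H2) *$\boldsymbol M$ is bounded on $\mathbb R^3$ and $\mathrm D\boldsymbol M$ is Lipschitz continuous.*

In particular $\nu_1(s)\to\nu_0$ as $s\to\infty$, and the assumptions on the material in [13] are satisfied. The model law [13, (6.3)], namely $\nu_1(s)=\nu_0-(\nu_0-\underline\nu)e^{-cs^2}$ with $c>0$, satisfies (H1)–(H2) with $\overline\nu=3\nu_0/2$.

The tangent reluctivity $\mathcal A(u,\boldsymbol B)=\nu_0I-u\,\mathrm D\boldsymbol M(\boldsymbol B)$ is symmetric with spectrum in $[\underline\nu,\overline\nu]$. For $u=1$ it has eigenvalue $d(|\boldsymbol B|)$ along $\boldsymbol B$ and $\nu_1(|\boldsymbol B|)$ across $\boldsymbol B$. In particular, $\mathcal A(1,\boldsymbol0)=\underline\nu I$.

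For $\boldsymbol J\in\boldsymbol L^2(\Omega)$, the solution $\boldsymbol S(u)$ of [13, Thm. 3.1] is the unique minimiser in

$$W(u,\boldsymbol J)=\min_{\boldsymbol y\in\boldsymbol Z}\int_\Omega\frac{\nu_0}2|\operatorname{curl}\boldsymbol y|^2-u\,\Phi(\operatorname{curl}\boldsymbol y)-\boldsymbol J\cdot\boldsymbol y\,dx, \tag{3.1}$$

where $\nabla\Phi=\boldsymbol M$ and $\Phi(\boldsymbol0)=0$. It satisfies (1.1) with $\boldsymbol J$ replaced by its divergence-free part. By strong monotonicity and (H2),

$$\|\boldsymbol S(v)-\boldsymbol S(u)\|_{\boldsymbol Z}\le C\|v-u\|_2, \tag{3.2}$$

with $C$ independent of $\boldsymbol J$.

Let $u,u+h\in\mathcal K$, $\boldsymbol B=\operatorname{curl}\boldsymbol S(u)$ and $\mathcal A=\mathcal A(u,\boldsymbol B)$. The directional derivative $\boldsymbol z\in\boldsymbol Z$ of [13, Lem. 6.3] is determined by

$$P(\mathcal A\boldsymbol b-h\boldsymbol M(\boldsymbol B))=\boldsymbol0,\qquad\boldsymbol b:=\operatorname{curl}\boldsymbol z. \tag{3.3}$$

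For $t\in[0,1]$ we define the remainder $\boldsymbol R(t)=\boldsymbol S(u+th)-\boldsymbol S(u)-t\boldsymbol z$. The regularisation term is quadratic on $\mathcal K$, so (3.2) gives

$$J_\varepsilon(u+th)-J_\varepsilon(u)-tJ_\varepsilon'(u)h=(\boldsymbol S(u)-\boldsymbol y_m,\boldsymbol R(t))_{\boldsymbol L^2(D)}+O(t^2). \tag{3.4}$$

For fixed $h$, the field $\boldsymbol B$ depends continuously on $(u,\boldsymbol J)\in\mathcal K\times\boldsymbol L^2$ in $\boldsymbol L^2$. Hence $\mathcal A$ depends continuously in measure, and $\boldsymbol z$ and $\boldsymbol R(t)$ depend continuously in $\boldsymbol Z$.

**Lemma 3.1.** *Let $u\in\mathcal K$ and $\boldsymbol J\in\boldsymbol L^2(\Omega)$. Then $\boldsymbol B\in\boldsymbol H^1_{\rm loc}(\Omega)$. For $\boldsymbol a\in\boldsymbol H^2$ with compact support in $\Omega$, the current*

$$\boldsymbol J+\operatorname{curl}\big(\boldsymbol F(u,\boldsymbol B+\operatorname{curl}\boldsymbol a)-\boldsymbol F(u,\boldsymbol B)\big)\in\boldsymbol L^2(\Omega) \tag{3.5}$$

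*generates the induction $\boldsymbol B+\operatorname{curl}\boldsymbol a$. Given an open set $\Omega'\subset\subset\Omega$ and a point in $\Omega'$, the current $\boldsymbol J$ can be approximated in $\boldsymbol L^2$ by currents whose induction is smooth in $\Omega'$ and vanishes near that point.*

*Proof.* We have $\boldsymbol y=\boldsymbol S(u)\in\boldsymbol H^1_{\rm loc}$. Let $\partial^\delta$ be a difference quotient and $\eta$ a cut-off function. Test (1.1) with $\partial^{-\delta}(\eta^2\partial^\delta\boldsymbol y)$. As $\operatorname{div}\boldsymbol y=0$, this test function is bounded in $\boldsymbol L^2$ by $C(1+\|\eta\,\partial^\delta\boldsymbol B\|_2)$. Moreover,

$$\partial^\delta\boldsymbol F\cdot\partial^\delta\boldsymbol B\ge\underline\nu|\partial^\delta\boldsymbol B|^2-C|\partial^\delta u||\partial^\delta\boldsymbol B|,\qquad|\partial^\delta\boldsymbol F|\le C(|\partial^\delta\boldsymbol B|+|\partial^\delta u|).$$

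Young's inequality bounds $\|\eta\,\partial^\delta\boldsymbol B\|_2$. Thus $\boldsymbol B\in\boldsymbol H^1_{\rm loc}$ and $\boldsymbol y\in\boldsymbol H^2_{\rm loc}$.

The field $\boldsymbol B+\operatorname{curl}\boldsymbol a$ belongs to $\operatorname{curl}\boldsymbol Z$ and solves the equation with current (3.5). By the chain rule and dominated convergence, (3.5) tends to $\boldsymbol J$ when $\boldsymbol a\to\boldsymbol0$ in $\boldsymbol H^2$ with supports in a fixed compact set. Mollifying $\boldsymbol y$ near $\overline{\Omega'}$ therefore makes $\boldsymbol B$ smooth in $\Omega'$ at an arbitrarily small cost. Near the given point $x_0$, write this smooth induction as $\operatorname{curl}\boldsymbol a_0$ with $\boldsymbol a_0(x_0)=\boldsymbol0$. Cutting off $-\boldsymbol a_0$ at distance $\delta$ from $x_0$ gives a field $\boldsymbol a$ with $\|\boldsymbol a\|^2_{\boldsymbol H^2}=O(\delta)$, which cancels the induction near $x_0$. □

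From now on, $\zeta\in C_c^\infty(-2,2)$ is a fixed function with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$.

**Lemma 3.2.** *Let $u$ and $\boldsymbol B$ be locally Lipschitz in a connected open set $\Omega'\subset\Omega$, and let $\boldsymbol b$ solve (3.3).*

(i) *If $h=0$ in $\Omega'$ and $\boldsymbol b$ vanishes on a ball in $\Omega'$, then $\boldsymbol b=\boldsymbol0$ in $\Omega'$.*

(ii) *Let $x_1\in\Omega'$ with $\boldsymbol M(\boldsymbol B(x_1))\ne\boldsymbol0$. Let $h=c_0\zeta(|x-x_2|/\delta)$ with $c_0\ne0$, and let $V$ be the ball with centre $x_2$ and radius $2\delta$. If $\delta$ and $|x_2-x_1|$ are small enough, then $\boldsymbol b$ does not vanish on any ball in $\Omega'\setminus\overline V$.*

*Proof.* Assertion (i) is unique continuation. If (ii) fails, then $\boldsymbol b=\boldsymbol0$ in $\Omega'\setminus\overline V$ by (i). On $\mathbb R^3$, the field $\chi_V\boldsymbol b$ is then divergence-free and $\chi_V(\mathcal A\boldsymbol b-h\boldsymbol M(\boldsymbol B))$ is curl-free. Having compact support, the two fields have zero mean and are orthogonal. Hence $\|\boldsymbol b\|_{\boldsymbol L^2(V)}\le C\|h\|_2$, and

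$$\Big|\int h\boldsymbol M(\boldsymbol B)\,dx\Big|=\Big|\int_V(\mathcal A-\mathcal A(x_2))\boldsymbol b\,dx\Big|\le C|c_0|\delta^4.$$

The left-hand side is at least $c|c_0|\delta^3$, which is a contradiction for small $\delta$. □

## 4 Hölder continuity of the derivative

For $u\in\mathcal K$, let $\boldsymbol f_u\in\operatorname{curl}\boldsymbol Z$ be defined by

$$(\boldsymbol f_u,\operatorname{curl}\boldsymbol v)=(\boldsymbol S(u)-\boldsymbol y_m,\boldsymbol v)_{\boldsymbol L^2(D)}\quad\forall\boldsymbol v\in\boldsymbol Z.$$

Let $\boldsymbol Q_u\in\operatorname{curl}\boldsymbol Z$ solve $P(\mathcal A_u\boldsymbol Q_u-\boldsymbol f_u)=\boldsymbol0$, where $\mathcal A_u=\mathcal A(u,\boldsymbol B_u)$ and $\boldsymbol B_u=\operatorname{curl}\boldsymbol S(u)$. By [13, Cor. 6.4 and (6.17)],

$$J_f'(u)h=\int_\Omega h\,g(u)\,dx,\qquad g(u):=\boldsymbol M(\boldsymbol B_u)\cdot\boldsymbol Q_u.$$

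**Theorem 4.1.** *Let $\boldsymbol J\in\boldsymbol L^2(\Omega)$ and $\boldsymbol y_m\in\boldsymbol L^2(D)$. Suppose that $p\in(2,3]$ satisfies $\tau N_p<1$. Then*

$$\|g(v)-g(u)\|_{p'}\le C\|v-u\|_p^{p-2}\quad\forall u,v\in\mathcal K. \tag{4.1}$$

*In particular, $J_\varepsilon$ is Fréchet differentiable on $\mathcal K$ with respect to the $H^1$-norm, and $J_\varepsilon'$ is $(p-2)$-Hölder continuous on bounded sets. One can always take $p=2+c_\Omega/\sqrt K$. If $\Omega$ is a box and (IM) holds, one can take any $p\in(2,3]$ with $p-2<2/(\sqrt K-1)$.*

*Proof.* Let $\delta$ denote the difference between the quantities for $v$ and for $u$. We have

$$\boldsymbol F(v,\boldsymbol B_v)-\boldsymbol F(u,\boldsymbol B_u)=\Big(\int_0^1\mathcal A(v,\boldsymbol B_u+s\,\delta\boldsymbol B)\,ds\Big)\delta\boldsymbol B-\delta u\,\boldsymbol M(\boldsymbol B_u),$$

and $P$ annihilates the left-hand side. Lemma 2.2 gives $\|\delta\boldsymbol B\|_p\le C\|\delta u\|_p$. Both $\mathcal A$ and $\boldsymbol M$ are bounded and Lipschitz, and $p-2\le1$. Therefore $|\delta\mathcal A|+|\delta\boldsymbol M|\le C(|\delta u|+|\delta\boldsymbol B|)^{p-2}$, and

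$$\|\delta\mathcal A\|_{p/(p-2)}+\|\delta\boldsymbol M\|_{p/(p-2)}\le C\|\delta u\|_p^{p-2}. \tag{4.2}$$

The curl of $\boldsymbol f_u$ is the divergence-free part of $\chi_D(\boldsymbol S(u)-\boldsymbol y_m)$. By [4] and (3.2), $\|\boldsymbol f_u\|_3\le C$ and $\|\delta\boldsymbol f\|_3\le C\|\delta u\|_2$. Lemma 2.2 now yields $\|\boldsymbol Q_u\|_p\le C$. Next,

$$P(\mathcal A_v\,\delta\boldsymbol Q+\delta\mathcal A\,\boldsymbol Q_u-\delta\boldsymbol f)=\boldsymbol0,\qquad\frac1{p'}=\frac{p-2}p+\frac1p.$$

Lemma 2.2 with exponent $p'$ and (4.2) give $\|\delta\boldsymbol Q\|_{p'}\le C\|\delta u\|_p^{p-2}$. Since $\delta g=\delta\boldsymbol M\cdot\boldsymbol Q_u+\boldsymbol M(\boldsymbol B_v)\cdot\delta\boldsymbol Q$, we obtain (4.1).

Integration along segments and the embedding $H^1\subset L^p$ give the statement on $J_\varepsilon$. The admissible values of $p$ follow from Lemma 2.1, using $\log(1/\tau)\ge2/\sqrt K$ and $1/\tau=1+2/(\sqrt K-1)$. □

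## 5 Failure of higher differentiability

In Sections 5.1 and 5.2 we consider $u$, $h$ and $\boldsymbol J$ with the following property.

**(B)** $u,u+h\in\mathcal K$ and $h\in C_c^\infty(D)$. On a ball $U\subset\subset\Omega$ we have $u=1$, $h=0$, $\boldsymbol B=\boldsymbol0$ and $\boldsymbol b\not\equiv\boldsymbol0$.

### 5.1 Flux concentrators

The field $\boldsymbol b$ is a harmonic gradient in $U$. After shrinking $U$ and moving the axes, we may assume that $U$ is centred at the origin and that $\boldsymbol b(0)$ is a positive multiple of $\boldsymbol e_1$. For small $\rho>0$, put

$$r=|\log\rho|^{-2},\qquad\xi=x/r,$$

and let $(\varrho,\varphi,\xi_3)$ be cylindrical coordinates for $\xi$. The function

$$\chi_\rho=(1-\zeta(\varrho/\rho))\,\zeta(\varrho)\,\zeta(\xi_3/2)$$

vanishes for $\varrho\le\rho$ and for $|\xi|\ge5$. It equals $1$ on $G=\{2\rho\le\varrho\le1,\ |\xi_3|\le2\}$. We replace $(u,\boldsymbol B)$ in $U$ by one of the following pairs $(u_\rho,\boldsymbol B_\rho)$:

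$$\begin{aligned}
&\text{(I)}&&u_\rho=1,&&\boldsymbol B_\rho=s_*\chi_\rho\boldsymbol e_\varphi,\\
&\text{(II)}&&u_\rho=1,&&\boldsymbol B_\rho=\chi_\rho\beta'(\varphi)\boldsymbol e_3-\varrho\beta(\varphi)\,\partial_{\xi_3}\chi_\rho\,\boldsymbol e_\varphi,\\
&\text{(III)}&&u_\rho=1-\chi_\rho\,a(\varphi),&&\boldsymbol B_\rho=\boldsymbol0.
\end{aligned}$$

Here $s_*>0$, and $\beta$ and $a$ are smooth $2\pi$-periodic functions with $\beta(\pi-\varphi)=-\beta(\varphi)$, $a(\pi-\varphi)=a(\varphi)$ and $0\le a\le1$. These parameters will not depend on $\rho$.

In (I) and (II), $\boldsymbol B_\rho$ is the curl with respect to $\xi$ of the compactly supported fields $s_*\boldsymbol e_3\int_\varrho^\infty\chi_\rho\,d\varrho'$ and $-\chi_\rho\varrho\beta\boldsymbol e_\varrho$, respectively. By Lemma 3.1 it is generated by $\boldsymbol J_\rho=\boldsymbol J+\operatorname{curl}(\chi_U\boldsymbol F(1,\boldsymbol B_\rho))$. In (III) we keep $\boldsymbol J_\rho=\boldsymbol J$, since changing $u$ where the induction vanishes does not change the solution. In each case the modification is bounded, and its $\xi$-gradient is at most $C/\varrho$. Hence

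$$\|\boldsymbol J_\rho-\boldsymbol J\|_2^2+\|u_\rho-u\|_{H^1}^2\le Cr|\log\rho|\to0. \tag{5.1}$$

Let $\mathcal A_\rho=\mathcal A(u_\rho,\boldsymbol B_\rho)$, and let $\boldsymbol b_\rho$ be the corresponding solution of (3.3). The source $h\boldsymbol M(\boldsymbol B)$ is unchanged, and $\boldsymbol b_\rho\to\boldsymbol b$ in $\boldsymbol L^2$. In $U$, the tensor $\mathcal A_\rho$ is invariant under the reflection $x_1\mapsto-x_1$. We define the subsets of $U$

$$\omega=\{x:\varrho<\rho,\ |\xi_3|<2\},\qquad\omega_0=\{x:\rho/4<\varrho<\rho/2,\ |\xi_3|<1\}.$$

**Lemma 5.1.** *Let $\ell<1$, with $\ell>\kappa^{-1/2}$ in case (I) and $\ell>\lambda_\mu$ in cases (II) and (III). The parameters can be chosen so that, for all small $\rho$,*

$$\int_{\omega_0}|\boldsymbol b_\rho|^2\,dx\ge c\,r^3\rho^{2\ell}.$$

*Proof. Step 1: an angular eigenvalue.* On $G$, the tensor $\sigma=\mathcal A_\rho^{-1}$ is diagonal in the frame $(\boldsymbol e_\varrho,\boldsymbol e_\varphi,\boldsymbol e_3)$, with entries $\sigma_1,\sigma_2,\sigma_3$ depending only on $\varphi$. We choose the parameters and $\varphi_0<\pi/2$ so that the first eigenvalue $\gamma^2$ of

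$$-(\sigma_2g')'=\gamma^2\sigma_1g,\qquad g(\pm\varphi_0)=0, \tag{5.2}$$

is less than $\ell^2$. By density, it suffices to find $g\in H^1_0(-\pi/2,\pi/2)$ with $\int\sigma_2g'^2<\ell^2\int\sigma_1g^2$.

In case (I), $\sigma_2/\sigma_1=\nu_1(s_*)/d(s_*)$. We choose $s_*$ to make this less than $\ell^2$, and take $g=\cos\varphi$.

In cases (II) and (III), $\sigma_1=\sigma_2$ equals $1/\nu_1(|\beta'|)$ and $1/(\underline\nu+a(\nu_0-\underline\nu))$, respectively. On $[-\pi/2,\pi/2]$ take $\beta'$ and $a$ supported in $\{\pi/4<|\varphi|<\pi/2\}$, with $\beta'$ odd and $\beta(\pm\pi/2)=0$. Let $|\beta'|\to\infty$ and $a\to1$ pointwise on this set. Then $\sigma_1$ converges boundedly to $1/\underline\nu$ for $|\varphi|<\pi/4$ and to $1/\nu_0$ for $\pi/4<|\varphi|<\pi/2$. For this limit, take $g=\cos\lambda_\mu\varphi$ on $|\varphi|<\pi/4$, continued by a multiple of $\sin\lambda_\mu(\pi/2-|\varphi|)$. Since $\tan^2(\lambda_\mu\pi/4)=1/\mu$, it is an eigenfunction with eigenvalue $\lambda_\mu^2<\ell^2$. The strict inequality persists for parameters close to the limit.

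Below, $g>0$ denotes the first eigenfunction of (5.2).

*Step 2: positivity.* In $U$, write $\mathcal A_\rho\boldsymbol b_\rho=\nabla\psi_\rho$ and $\underline\nu\boldsymbol b=\nabla\psi$. Let $\psi_\rho^o$ and $\psi^o$ be the odd parts with respect to $x_1$. By symmetry, $\operatorname{div}(\sigma\nabla\psi_\rho^o)=0$.

Fix a small $r_0$ such that $\psi^o\ge2cx_1$ on the half ball $\{|x|\le r_0,\ x_1\ge0\}$, with $c>0$. Near the sphere $|x|=r_0$ the functions $\psi^o_\rho$ are harmonic, so they converge to $\psi^o$ in $C^1$. They also vanish on $x_1=0$. Thus $\psi_\rho^o\ge cx_1$ on the hemisphere for small $\rho$. The maximum principle gives $\psi^o_\rho\ge0$ in the half ball, and then

$$\psi_\rho^o\ge cx_1\big(1-(5r)^3/|x|^3\big)\qquad\text{for }5r<|x|<r_0,\ x_1>0.$$

Consequently, $v(\xi)=\psi^o_\rho(r\xi)/r$ is a nonnegative solution in $\{|\xi|<20,\ \xi_1>0\}$, and $v(10\boldsymbol e_1)\ge c$.

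*Step 3: a barrier.* Let $\varrho_0=((\ell^2-\gamma^2)/K)^{1/2}<1$, and consider the wedge

$$\{2\rho<\varrho<\varrho_0,\ |\varphi|<\varphi_0,\ |\xi_3|<\pi/2\}\subset G.$$

By Harnack's inequality, $v\ge c$ on its face $\varrho=\varrho_0$, uniformly in $\rho$. The function $\underline v=(\varrho^\ell-(2\rho)^\ell)g(\varphi)\cos\xi_3$ vanishes on the other faces. In the wedge it satisfies

$$\operatorname{div}(\sigma\nabla\underline v)\ge\sigma_1g\cos\xi_3\;\varrho^{\ell-2}(\ell^2-\gamma^2-K\varrho^2)\ge0.$$

Hence $v\ge c\,\underline v$ there. In particular, $v\ge c\rho^\ell$ for $\varrho=3\rho$, $\varphi=0$ and $|\xi_3|\le1$. Harnack's inequality at scale $\rho$ extends this bound to $\rho/4\le\varrho\le\rho/2$, $\varphi=0$. Since $v=0$ for $\varphi=\pi/2$, we have $\int_0^{\pi/2}|\partial_\varphi v|^2\,d\varphi\ge c\rho^{2\ell}$ for these $\varrho$ and $\xi_3$. Integration with respect to $\varrho^{-1}d\varrho\,d\xi_3$ yields

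$$\overline\nu^2\int_{\omega_0}|\boldsymbol b_\rho|^2\,dx\ge\int_{\omega_0}|\nabla\psi_\rho^o|^2\,dx\ge c\,r^3\rho^{2\ell}.\qquad\square$$

### 5.2 Comparison of energies

By Lemma 3.1, the field $\boldsymbol k=\operatorname{curl}(h\boldsymbol M(\boldsymbol B))$ belongs to $\boldsymbol L^2(\Omega)$. It is supported in $D$, and is unaffected by the modifications in $U$.

**Proposition 5.2.** *Assume (B), and let $\theta\le1$.*

(i) *If $\theta>\Theta(\lambda)$, then $\sup_{0<t\le1}t^{-1-\theta}|(\boldsymbol k,\boldsymbol R(t))|$ is unbounded as the current ranges over any $\boldsymbol L^2$-neighbourhood of $\boldsymbol J$, with $u$, $h$ and $\boldsymbol k$ fixed.*

(ii) *If $\theta>\Theta(\lambda_\mu)$, the same quantity is unbounded as the phase field ranges over the elements of any neighbourhood of $u$ in $\mathcal K$ that equal $u$ outside $U$, with $\boldsymbol J$, $h$ and $\boldsymbol k$ fixed.*

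*Proof.* The inequality $\theta>\Theta(\ell)$ is equivalent to $\ell<\theta/(2+\theta)$. We can therefore apply Lemma 5.1 with some $\ell<\theta/(2+\theta)$, using (I) or (II) for (i), and (III) for (ii).

*Step 1: a second configuration.* Let $\tilde\chi=\eta(\varrho/\rho)\zeta(\xi_3)$, where $\eta\in C_c^\infty(0,1)$, $0\le\eta\le1$ and $\eta=1$ on $[1/4,1/2]$. Then $\tilde\chi$ is supported in $\omega$, where $u_\rho=1$, $\boldsymbol B_\rho=\boldsymbol0$ and $\mathcal A_\rho=\underline\nu I$. Fix $s_1>0$ with $\nu_1'(s_1)>0$, so that $d(s_1)>\nu_1(s_1)>\underline\nu$.

For (i), add $s_1\tilde\chi\boldsymbol e_\varphi$ to $\boldsymbol B_\rho$. This amounts to adding $\operatorname{curl}\boldsymbol F(1,s_1\tilde\chi\boldsymbol e_\varphi)$ to the current. For (ii), subtract $\tilde\chi$ from $u_\rho$. We mark the quantities of this second configuration by a tilde. It also satisfies (5.1), and (H1) gives

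$$\tilde{\mathcal A}_\rho\ge\mathcal A_\rho\ \text{ in }\Omega,\qquad\tilde{\mathcal A}_\rho\ge\mathcal A_\rho+cI\ \text{ in }\omega_0.$$

Put $\Lambda=(\mathcal A_\rho\boldsymbol b_\rho,\boldsymbol b_\rho)$ and $\tilde\Lambda=(\tilde{\mathcal A}_\rho\tilde{\boldsymbol b}_\rho,\tilde{\boldsymbol b}_\rho)$. The two linearised problems have the same source. Therefore

$$\Lambda-\tilde\Lambda=\big((\tilde{\mathcal A}_\rho-\mathcal A_\rho)\tilde{\boldsymbol b}_\rho,\tilde{\boldsymbol b}_\rho\big)+\big(\mathcal A_\rho(\boldsymbol b_\rho-\tilde{\boldsymbol b}_\rho),\boldsymbol b_\rho-\tilde{\boldsymbol b}_\rho\big)\ge c\int_{\omega_0}|\boldsymbol b_\rho|^2\,dx\ge c\,r^3\rho^{2\ell}. \tag{5.3}$$

*Step 2: expansion of the energy.* Suppose that the assertion is false. Then $|(\boldsymbol k,\boldsymbol R(t))|\le Ct^{1+\theta}$ for both configurations, uniformly for small $\rho$. Let $w(t)=W(u_\rho+th,\boldsymbol J_\rho)$, and let $\boldsymbol B^t$ be the corresponding induction. The energy in (3.1) is affine in $u$, and $\boldsymbol B^t$ is continuous in $t$. Thus $w'(t)=-\int_\Omega h\Phi(\boldsymbol B^t)\,dx$. By (3.2) and (3.3),

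$$w'(t)-w'(0)=-(h\boldsymbol M(\boldsymbol B),\boldsymbol B^t-\boldsymbol B_\rho)+O(t^2)=-t\Lambda-(\boldsymbol k,\boldsymbol R(t))+O(t^2),$$

uniformly in $\rho$. The same holds for $\tilde w$. Moreover, $\tilde w'(0)=w'(0)$, since the two inductions agree on the support of $h$ at $t=0$. Integrating and subtracting gives

$$\tfrac12(\Lambda-\tilde\Lambda)t^2\le|w(t)-\tilde w(t)|+|w(0)-\tilde w(0)|+Ct^{2+\theta}. \tag{5.4}$$

*Step 3: saturation.* The field $\boldsymbol F(u_\rho+th,\boldsymbol B^t)-\boldsymbol F(u_\rho,\boldsymbol B_\rho)$ is curl-free. Hence, in $U$,

$$\nu_0\boldsymbol B^t=\nabla\phi+\boldsymbol f,\qquad\boldsymbol f=\boldsymbol F(u_\rho,\boldsymbol B_\rho)+u_\rho\boldsymbol M(\boldsymbol B^t),\qquad\Delta\phi=-\operatorname{div}\boldsymbol f.$$

By (H2), $\boldsymbol f$ is bounded in $U$ uniformly in $t$ and $\rho$. By (3.2), so is $\|\boldsymbol B^t\|_{\boldsymbol L^2(U)}$. The interior Calderón–Zygmund estimate gives $\|\boldsymbol B^t\|_{\boldsymbol L^q(\omega)}\le C_q$ for every $q<\infty$, and likewise for $\tilde{\boldsymbol B}^t$.

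Up to sign, the energy functionals of the two configurations differ by $\int_\omega\boldsymbol F(1,s_1\tilde\chi\boldsymbol e_\varphi)\cdot\operatorname{curl}\boldsymbol y\,dx$ in (i), and by $\int_\omega\tilde\chi\,\Phi(\operatorname{curl}\boldsymbol y)\,dx$ in (ii). Both are bounded by $C\int_\omega|\operatorname{curl}\boldsymbol y|\,dx$. Inserting the minimiser of each functional into the other, we obtain

$$|w(t)-\tilde w(t)|\le C\int_\omega|\boldsymbol B^t|+|\tilde{\boldsymbol B}^t|\,dx\le C_q\rho^{2-2/q}\qquad\forall t\in[0,1]. \tag{5.5}$$

*Step 4: conclusion.* Choose $q$ with $(1-1/q)\theta/(2+\theta)>\ell$, and take $t=\rho^{(2-2/q)/(2+\theta)}$. Then (5.3)–(5.5) give

$$|\log\rho|^{-6}\rho^{2\ell}\le C\rho^{(2-2/q)\theta/(2+\theta)}.$$

This is false for small $\rho$. □

### 5.3 Generic currents

A property is called generic if it holds on a residual set in the sense of Baire.

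**Theorem 5.3.** *Suppose that $\kappa>9$ or $\mu>7+4\sqrt3$. Let $u\in\mathcal K$ be locally Lipschitz and equal to $1$ on some ball. For generic $\boldsymbol J\in\boldsymbol L^2(\Omega)$ there is $h\in C_c^\infty(D)$ with $u+h\in\mathcal K$ such that, for every $\theta\in(\Theta(\lambda),1]$,*

$$\limsup_{t\downarrow0}t^{-1-\theta}\|\boldsymbol S(u+th)-\boldsymbol S(u)-t\boldsymbol z\|_{\boldsymbol L^2(D)}=\infty. \tag{5.6}$$

*For such $\boldsymbol J$ and $h$, for generic $\boldsymbol y_m\in\boldsymbol L^2(D)$, and for the same $\theta$,*

$$\limsup_{t\downarrow0}t^{-1-\theta}\big|J_\varepsilon(u+th)-J_\varepsilon(u)-tJ_\varepsilon'(u)h\big|=\infty. \tag{5.7}$$

*In particular, $t\mapsto J_\varepsilon(u+th)$ has no second derivative at $0$.*

*Proof.* Fix a ball $U_0\subset\subset\Omega$ with $u=1$ on $U_0$ and $D\not\subset\overline{U_0}$. Let $\mathcal H$ be the countable set of functions $h$ as in Lemma 3.2(ii) with rational $c_0,x_2,\delta$, with support in $D\setminus\overline{U_0}$, and with $u+h\in\mathcal K$. For $h\in\mathcal H$, the set

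$$\mathcal N_h=\{\boldsymbol J:\boldsymbol b\not\equiv\boldsymbol0\text{ on }U_0\}$$

is open in $\boldsymbol L^2(\Omega)$.

We claim that the union of these sets is dense. Choose a connected open $\Omega'\subset\subset\Omega$ containing $\overline{U_0}$ and a point of $D\setminus\overline{U_0}$. By Lemma 3.1, any current can be approximated by one whose induction is smooth in $\Omega'$ and vanishes on a ball in $(D\cap\Omega')\setminus\overline{U_0}$. Adding a small smooth curl in this ball through (3.5), we obtain a point $x_1$ with $\boldsymbol M(\boldsymbol B(x_1))\ne\boldsymbol0$. As $u$ is continuous, $\mathcal H$ contains functions supported arbitrarily close to $x_1$. Lemma 3.2(ii) proves the claim.

For $h\in\mathcal H$, $n\in\mathbb N$ and rational $\theta\in(\Theta(\lambda),1]$, the set

$$\mathcal E_{h,n,\theta}=\{\boldsymbol J:\|\boldsymbol R(t)\|_{\boldsymbol L^2(D)}\le nt^{1+\theta}\ \ \forall t\in[0,1]\}$$

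is closed. Suppose that it contains a nonempty open subset of $\mathcal N_h$. By Lemma 3.1, this subset contains a current whose induction is smooth in $U_0$ and vanishes on a ball $U\subset U_0$. By Lemma 3.2(i), $\boldsymbol b\not\equiv\boldsymbol0$ on $U$. Thus (B) holds, and Proposition 5.2(i) gives a contradiction. Hence $\mathcal E_{h,n,\theta}\cap\mathcal N_h$ is nowhere dense.

Removing these countably many sets from $\bigcup_h\mathcal N_h$ leaves a residual set. Since $\boldsymbol R$ is bounded on $[0,1]$, each current in this set satisfies (5.6) for some $h$.

By (5.6) and the Banach–Steinhaus theorem, $t^{-1-\theta}(\boldsymbol S(u)-\boldsymbol y_m,\boldsymbol R(t))_{\boldsymbol L^2(D)}$ is unbounded for generic $\boldsymbol y_m$. Taking the intersection over rational $\theta$ and using (3.4) gives (5.7). □

**Corollary 5.4.** *Suppose that $\kappa>9$ or $\mu>7+4\sqrt3$. For generic $\boldsymbol J\in\boldsymbol L^2(\Omega)$, and then for generic $\boldsymbol y_m\in\boldsymbol L^2(D)$, there is no nonempty relatively open subset of $\mathcal K$ on which $J_\varepsilon'$ is Hölder continuous with an exponent $\theta\in(\Theta(\lambda),1]$.*

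*Proof.* Points have zero $H^1$-capacity. Hence $\mathcal K$ has a countable dense subset of Lipschitz functions, each equal to $1$ on some ball. Apply Theorem 5.3 to all of them. Hölder continuity of $J_\varepsilon'$ near one of them would contradict (5.7). □

### 5.4 Regular data and domain variations

The next example satisfies the assumptions on the data under which the shape calculus of [13, Sec. 6.2] is carried out.

**Theorem 5.5.** *Suppose that $\mu>7+4\sqrt3$. There exist $u\in\mathcal K$, $h\in C_c^\infty(D)$ with $u+h\in\mathcal K$, a velocity $V\in C_c^\infty(D;\mathbb R^3)$, and compactly supported Lipschitz fields $\boldsymbol J$ and $\boldsymbol y_m$ with the following property. For every $\theta\in(\Theta(\lambda_\mu),1]$, (5.7) holds, and it remains true with $u+th$ replaced by $u\circ T_t^{-1}$, where $T_t$ is the flow of $V$. If $\boldsymbol M$ is smooth, so are $\boldsymbol J$ and $\boldsymbol y_m$.*

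*Proof.* Fix balls $D_0\subset\subset D$ and $U_0\subset\subset\Omega$ with disjoint closures. Let $u_0$ be a nonconstant affine function with $1/3\le u_0\le2/3$ in $\Omega$. Take a nonzero divergence-free $\boldsymbol y\in C_c^\infty(D_0;\mathbb R^3)$, and set $\boldsymbol B=\operatorname{curl}\boldsymbol y$ and $\boldsymbol J=\operatorname{curl}\boldsymbol F(u_0,\boldsymbol B)$. Then $\boldsymbol S(v)=\boldsymbol y$ for every $v$ in the complete metric space

$$X=\{v\in\mathcal K:v=u_0\text{ outside }U_0\}.$$

The field $\boldsymbol B$ takes small nonzero values, so $\boldsymbol M(\boldsymbol B)\not\equiv\boldsymbol0$. Lemma 3.2(ii) provides $h\in C_c^\infty(D_0)$ with $|h|\le1/3$ such that the open set

$$\mathcal N=\{v\in X:\boldsymbol b\not\equiv\boldsymbol0\text{ on }U_0\}$$

contains $u_0$. The field $\boldsymbol k$ does not depend on $v$, and we put $\boldsymbol y_m=\boldsymbol y-\boldsymbol k$.

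For $n\in\mathbb N$ and rational $\theta\in(\Theta(\lambda_\mu),1]$, consider the closed set of all $v\in X$ with $|(\boldsymbol k,\boldsymbol R(t))|\le nt^{1+\theta}$ on $[0,1]$. Lipschitz functions equal to $1$ on some ball in $U_0$ are dense in $X$. By Lemma 3.2(i), those in $\mathcal N$ satisfy (B). Proposition 5.2(ii) therefore shows that our closed set has no interior point in $\mathcal N$. By Baire's theorem, some $u\in\mathcal N$ lies in none of these sets. Since $\boldsymbol S(u)-\boldsymbol y_m=\boldsymbol k$, (3.4) gives (5.7).

Finally, let $V=-h\nabla u_0/|\nabla u_0|^2$. As $u=u_0$ on $D_0$, the function $u\circ T_t^{-1}-u-th$ is supported in $D_0$ and is $O(t^2)$ in $C^1$. By (3.2), $J_\varepsilon(u\circ T_t^{-1})=J_\varepsilon(u+th)+O(t^2)$, and the last assertion follows. □

## 6 The optimal exponent

Fix $\Omega$, $D$ and the constants $\underline\nu<\nu_0\le\overline\nu$. Let $\theta^*$ be the supremum of all $\theta\in(0,1]$ with the following property: for every $\nu_1$ satisfying Assumption 3.1, and for all square integrable data, $J_\varepsilon'$ is $\theta$-Hölder continuous on bounded subsets of $\mathcal K$.

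**Theorem 6.1.** *It holds that*

$$\frac{c_\Omega}{\sqrt K}\le\theta^*\le\min\Big\{1,\frac2{\sqrt K-1}\Big\}.$$

*For every $K>9$ there are a smooth material law and data for which $J_\varepsilon'$ is nowhere locally Lipschitz. If $\Omega$ is a box and (IM) holds, then the upper bound is an equality, and $J_\varepsilon'$ is Lipschitz whenever $K<9$.*

*Proof.* The lower bound and the statements under (IM) follow from Theorem 4.1, once the upper bound is known. For the latter we may assume $K>9$. Given a small $\delta>0$, choose a smooth $d:[0,\infty)\to[\underline\nu,\overline\nu]$ with

$$d=\underline\nu\ \text{ on }[0,1],\qquad d(1+\delta)=\overline\nu,\qquad d=\nu_0\ \text{ on }[1+2\delta,\infty).$$

Put $\nu_1(s)=s^{-1}\int_0^sd$. For small $\delta$ we have $\nu_1<\nu_0$. Moreover, $\boldsymbol M$ is smooth, and is a constant multiple of $\boldsymbol B/|\boldsymbol B|$ for $|\boldsymbol B|\ge1+2\delta$. Thus Assumption 3.1 holds. Since $\nu_1(1+\delta)=\underline\nu+O(\delta)$, we have $\kappa\ge K-O(\delta)>9$. Corollary 5.4 gives nowhere Lipschitz derivatives and $\theta^*\le\Theta(\kappa^{-1/2})=2/(\sqrt\kappa-1)$. It remains to let $\delta\to0$. □

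**Remark 6.1.** The order is also sharp for the model law [13, (6.3)]. There $K=3\mu/2$, so for large $\mu$ the best exponent valid for all data lies between $c_\Omega\sqrt{2/(3\mu)}$ and $\Theta(\lambda_\mu)\sim8/(\pi\sqrt\mu)$.

**Remark 6.2.** Corollary 5.4 applies to every neighbourhood of a minimiser, but it does not exclude a second-order expansion at the minimiser itself. In our examples either the current is merely square integrable or the phase field is merely in $H^1$. We make no negative claim when both are smooth.

## References

[1] A. Agazzi, K. Astala, R. Bañuelos et al. Sharp higher integrability theory, Part I: The $L^p$-norm of the Beurling–Ahlfors transform. arXiv:2609.28311 (2026)

[2] K. Astala. Area distortion of quasiconformal mappings. Acta Math. **173** (1994) 37–60

[3] E. Casas and L.A. Fernández. Distributed control of systems governed by a general class of quasilinear elliptic equations. J. Differential Equations **104** (1993) 20–47

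[4] M. Costabel. A remark on the regularity of solutions of Maxwell's equations on Lipschitz domains. Math. Methods Appl. Sci. **12** (1990) 365–368

[5] H.W. Engl, M. Hanke and A. Neubauer. Regularization of Inverse Problems. Kluwer, Dordrecht, 1996

[6] E. Fabes, O. Mendez and M. Mitrea. Boundary layers on Sobolev–Besov spaces and Poisson's equation for the Laplacian in Lipschitz domains. J. Funct. Anal. **159** (1998) 323–368

[7] P. Gangl and K. Sturm. Asymptotic analysis and topological derivative for 3D quasi-linear magnetostatics. arXiv:1908.10775 (2019)

[8] D. Gilbarg and N.S. Trudinger. Elliptic Partial Differential Equations of Second Order. Springer, Berlin, 2001

[9] T. Iwaniec and G. Martin. Quasiregular mappings in even dimensions. Acta Math. **170** (1993) 29–81

[10] T. Iwaniec and C. Sbordone. Quasiharmonic fields. Ann. Inst. H. Poincaré Anal. Non Linéaire **18** (2001) 519–572

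[11] R.B. Kellogg. On the Poisson equation with intersecting interfaces. Applicable Anal. **4** (1974) 101–129

[12] C.S. Kim and A.M. Satanin. Nonlinear anomalies of conducting media with conical microconstrictions (in Russian). Pis'ma Zh. Tekh. Fiz. **25** (1999), no. 4

[13] K.F. Lam and I. Yousept. Consistency of a phase field regularisation for an inverse problem governed by a quasilinear Maxwell system. Inverse Problems **36** (2020) 045011

[14] F. Leonetti and V. Nesi. Quasiconformal solutions to certain first order systems and the proof of a conjecture of G.W. Milton. J. Math. Pures Appl. **76** (1997) 109–124

[15] N.G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. Ann. Scuola Norm. Sup. Pisa **17** (1963) 189–206

[16] L.C. Piccinini and S. Spagnolo. On the Hölder continuity of solutions of second order elliptic equations in two variables. Ann. Scuola Norm. Sup. Pisa **26** (1972) 391–402

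[17] E.M. Stein and G. Weiss. Introduction to Fourier Analysis on Euclidean Spaces. Princeton University Press, 1971

[18] D. Tataru and H. Koch. Carleman estimates and unique continuation for second-order elliptic equations with nonsmooth coefficients. Comm. Pure Appl. Math. **54** (2001) 339–360

[19] G. Wachsmuth. Differentiability of implicit functions: beyond the implicit function theorem. J. Math. Anal. Appl. **414** (2014) 259–272

[20] I. Yousept. Optimal control of quasilinear H(curl)-elliptic partial differential equations in magnetostatic field problems. SIAM J. Control Optim. **51** (2013) 3624–3651
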